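# Overrelaxation Beyond Young's Square-Root Law: SOR and Preconditioned SOR Methods for L-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard comparison theorems for successive overrelaxation (SOR) with a preconditioner $I+S$ assume $\omega\le 1$. This paper determines how much can be gained from $\omega>1$. Let $g$ be the Gauss–Seidel spectral radius of an irreducible nonsingular M-matrix of order $n$, and suppose that some $\omega$ gives SOR a spectral radius at most $r<1$. For symmetric matrices, Young's square-root law gives the bound $1-g\ge\big(\frac{1-r}{1+r}\big)^2$. Without symmetry, the best exponent is shown to lie between $cn$ and $2n$, for every $r$ and an absolute constant $c>0$. Overrelaxation can therefore be exponentially faster than Young's law allows, although only for $\omega$ near an explicit critical value. The preconditioner of Ndanusa and Adeboye produces this exponential gain on specially constructed symmetric M-matrices. In contrast, for five-point diffusion equations with smooth coefficients of nonconstant ratio, it lowers the best convergence rate from order $h$ to $O(h^2)$.

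**Keywords** Spectral radius, Overrelaxation, Preconditioner, L-matrix, M-matrix, Young's theorem

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U\in\mathbb R^{n\times n},\tag{1}$$

where $L\ge0$ and $U\ge0$ are strictly lower and strictly upper triangular, so that $A$ is an L-matrix. The SOR method with factor $\omega>0$ has the iteration matrix

$$G_{SOR}(\omega)=(I-\omega L)^{-1}[(1-\omega)I+\omega U].\tag{2}$$

Write $g=\rho(G_{SOR}(1))$ for the Gauss–Seidel spectral radius, and put $Y(r)=(1-r)/(1+r)$.

For consistently ordered symmetric positive definite matrices, Young [1] showed that the least spectral radius $r$ of (2) satisfies

$$1-g=Y(r)^2.\tag{3}$$

The number of iterations thus falls to about its square root. The work of Kahan [2] and Varga [3] shows that no symmetric M-matrix does better, in any ordering. Varga's theory of $p$-cyclic matrices [4] gives a square root again.

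A second way to accelerate (2) is to multiply (1) by a matrix $I+S$. Milaszewicz [5] took $S$ from a column of $A$, and Gunawardena, Jain and Snyder [6] took it from the superdiagonal. Ndanusa and Adeboye [7] combined the two choices and obtained two preconditioned SOR iterations. General classes of $S$ are treated in [8, 9]. The comparison theorems in these papers assume $\omega\le1$, where the iteration matrices are nonnegative.

That range excludes the factors for which SOR is normally used. The preconditioned matrix is in general neither symmetric nor consistently ordered, so the results of [1–4] do not cover $\omega>1$ either. Two questions arise. How much can overrelaxation gain on a general M-matrix? How does preconditioned SOR compare with *optimum* SOR? The following answers are proved.

- For irreducible M-matrices of order $n$, the extremal exponent in (3) is of order $n$ rather than 2 (Theorem 3.2).
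- Young's law can be beaten only if a Perron vector ratio $\theta$ exceeds $1/2$ and $\omega$ is close to $1/\theta$ (Theorem 3.1). The threshold $1/2$ is sharp.
- On some symmetric M-matrices, the second iteration of [7] is exponentially faster than optimum SOR, although it is exponentially slow for every $\omega\le1$ (Theorem 3.3).
- On five-point diffusion equations with $C^1$ coefficients and a fine mesh, both iterations of [7] diverge at Young's optimum factor. If the ratio of the coefficients is not constant, no factor recovers Young's order of convergence (Theorem 3.4).

The use of the Perron root of $\lambda L+U$ goes back to Kahan and Varga. The symmetric case of Theorem 3.1 is essentially theirs, with $g$ in place of the squared Jacobi radius. The constructions below are related to the old idea of making SOR terminate on a tridiagonal system by giving each row its own factor [10]; here a single factor is used. The local row sums in Theorem 3.4 play the part of the damping term in Garabedian's analysis [11].

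## 2. Materials and Methods

A Z-matrix has nonpositive off-diagonal entries. An *M-matrix* is a nonsingular Z-matrix with nonnegative inverse, and a *Stieltjes matrix* is a symmetric M-matrix. Standard facts about these classes are taken from [12, 13].

The preconditioner of [7] is $I+S$, where the only possibly nonzero entries of $S$ are

$$s_{i,i+1}=-a_{i,i+1}\quad(1\le i<n),\qquad s_{i1}=-a_{i1}\quad(2\le i\le n).\tag{4}$$

Split $\bar A=(I+S)A=\bar D-\bar L-\bar U$ into its diagonal and strictly triangular parts. Since $0\le S\le L+U$, the matrix $\bar A$ is a Z-matrix with $\bar D\le I$. If $A$ is an M-matrix, then so is $\bar A$, because $Av>0$ implies $\bar Av>0$. The two iteration matrices of [7] are

$$G_i(\omega)=I-M_i^{-1}\bar A,\qquad M_1=\omega^{-1}I-\bar L,\qquad M_2=\omega^{-1}\bar D-\bar L.\tag{5}$$

Thus $G_2$ is the SOR matrix of $\hat A=\bar D^{-1}\bar A$.

Let $A$ be an irreducible M-matrix with $n\ge2$. Then $0<g<1$ by the Stein–Rosenberg theorem. A nonnegative eigenvector $x$ of $G_{SOR}(1)$ for $g$ satisfies $(gL+U)x=gx$. It is therefore the positive Perron vector of the irreducible matrix $gL+U$. With $y$ the left Perron vector of that matrix, define

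$$\varphi(\lambda)=\rho(\lambda L+U),\qquad \theta=\frac{y^TLx}{y^Tx}.\tag{6}$$

Then $\varphi(g)=g$. Also $0<\theta<1$, since $1-\theta=y^TUx/(g\,y^Tx)$.

Two families of matrices are needed. In both, $\omega=1+w$ is fixed in advance.

**First family.** Let $0<w<1$, $K\ge1$, $m\ge2$, $n=K+m$ and $v_1,\dots,v_K>0$. Put

$$A=I-\frac1\omega E-\frac w\omega V.\tag{7}$$

Here $E$ has ones on the subdiagonal and zeros elsewhere. The nonzero entries of $V$ are

$$V_{K+1-j,\,K+1}=v_j\quad(1\le j\le K),\qquad V_{i,i+1}=1\quad(K<i<n).$$

This matrix is irreducible and has at most three nonzero entries per row.

**Second family.** Let $1/2<w<1$, $k\ge1$, $m\ge2$ and $\ell=k+m$. Put

$$u_j=\frac{w}{1+w}\quad(k<j\le\ell),\qquad u_j=\frac{w}{w+u_{j+1}}\quad(j=k,\dots,1).\tag{8}$$

Downward induction gives $\frac w{1+w}\le u_j\le\frac{1+w}{2+w}$, so $1/3<u_j<2/3$. Choose indices $2\le i_1<\dots<i_\ell\le n$ with $i_{j+1}=i_j+1$ for $j\le k$ and $i_{j+1}>i_j+1$ for $j>k$. Let $A$ equal the identity except for the entries

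$$a_{i_j,i_{j+1}}=a_{i_{j+1},i_j}=-\sqrt{u_j(1-u_{j+1})}\qquad(1\le j<\ell).\tag{9}$$

The graph of $A$ is a path together with isolated vertices. The preconditioner acts only on the first $k$ edges of the path.

## 3. Convergence Analysis

**Lemma 3.1** (classical results).

i. (Kahan [2]) $\rho(G_{SOR}(\omega))\ge|\omega-1|$.

ii. (Young [1]) If $A$ is symmetric positive definite and consistently ordered, with Jacobi radius $\mu$, then $g=\mu^2$. The least SOR radius is $\omega_b-1$, attained at $\omega_b=2/(1+\sqrt{1-g})$.

iii. (Varga [12]) If $B^{-1}\ge0$ and $B=M-N=M'-N'$ are regular splittings with $N\le N'$, then $\rho(M^{-1}N)\le\rho(M'^{-1}N')$.

iv. (Kingman [14]) The function $s\mapsto\ln\varphi(e^s)$ is convex.

For an M-matrix $A$, part iii and $\bar D\le I$ give

$$\rho(G_i(\omega))\ge\rho(G_2(1))\qquad(0<\omega\le1,\ i=1,2).\tag{10}$$

**Lemma 3.2.** Let $B$ be a Z-matrix. Let $M$ be lower triangular, with positive diagonal and the same strictly lower part as $B$. If $\lambda>0$ and $T(\lambda)=B+(\lambda-1)M$ is not an M-matrix, then $I-M^{-1}B$ has a real eigenvalue at least $\lambda$.

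*Proof.* For $t>0$, $T(t)$ is a Z-matrix, and its least real eigenvalue is continuous in $t$. This eigenvalue is nonpositive at $t=\lambda$. It is positive for large $t$, since $T(t)/t\to M$. Hence $T(t)=M[tI-(I-M^{-1}B)]$ is singular for some $t\ge\lambda$. ∎

**Lemma 3.3.** Let $A$ be an irreducible M-matrix with $n\ge2$. Then $\varphi(\lambda)\ge g^{1-\theta}\lambda^\theta$ for all $\lambda>0$, and

$$g^{1-\theta}\lambda^\theta\ge1-\frac{1-\lambda}{\omega}\quad\Longrightarrow\quad\rho(G_{SOR}(\omega))\ge\lambda.\tag{11}$$

If $A$ is symmetric, then $\theta\le1/2$.

*Proof.* The derivative formula for a simple eigenvalue gives $\varphi'(g)=\theta$. So the convex function $\ln\varphi(e^s)$ has slope $\theta$ at $s=\ln g$, and its tangent there gives the first claim.

For $B=A$ and $M=\omega^{-1}I-L$,

$$T(\lambda)=\Big(1-\frac{1-\lambda}{\omega}\Big)I-(\lambda L+U).$$

Lemma 3.2 now gives (11).

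If $U=L^T$, then $\varphi(\lambda)=\lambda\varphi(1/\lambda)$, so the slope at $s=0$ is $1/2$. Since $\ln g<0$, convexity gives $\theta\le1/2$. ∎

**Lemma 3.4.** If $A=I-L-U$ is an M-matrix, then $1-g\le1/(A^{-1})_{jj}$ for every $j$.

*Proof.* Weight each walk in the graph of $L+sU$ by the product of its entries. Let $R(s)$ be the total weight of the closed walks at $j$ with no intermediate visit to $j$.

For $s\ge1$ with $sg<1$, the matrix $I-L-sU$ is an M-matrix. Its Neumann series shows that $R(s)<1$ and that the $(j,j)$ entry of its inverse is $1/(1-R(s))$. Every closed walk uses an entry of $U$, so $sR(1)\le R(s)<1$. Letting $s$ increase to $1/g$ gives $R(1)\le g$. ∎

**Lemma 3.5.** For the matrix (7), define

$$f(z)=z-(1-z)\sum_{j=1}^Kv_jz^j,\qquad \Delta_j(z)=\sum_{i=0}^jz^i(1-z)^{j-i},$$

$$q(z)=f(z)\Delta_{m-1}(z)+(1-z)^m,\qquad \varepsilon=\frac{q(1/\omega)}{\Delta_{m-1}(1/\omega)}.$$

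i. For $\lambda\ne-w$, $\ \det(\lambda I-G_{SOR}(\omega))=(\lambda+w)^n\,q\big(\lambda/(\lambda+w)\big)$.

ii. If $\varepsilon>0$, then $A$ is an M-matrix and $1-g\le\varepsilon$.

iii. If all $v_j=1$, then $\rho(G_{SOR}(\omega))<2^{(K+2)/m}\,w$ and $0<\varepsilon\le\omega^{-K-1}+w^m/\omega$.

*Proof.* The tridiagonal matrix of order $j$ with rows $(-z,\,1,\,-(1-z))$ has determinant $\Delta_j$. Eliminating the first $K$ unknowns from $I-zE-(1-z)V$ leaves this matrix of order $m$, with $z-f(z)$ subtracted from its first diagonal entry. Since $\Delta_m=z\Delta_{m-1}+(1-z)^m$,

$$\det(I-zE-(1-z)V)=\Delta_m-(z-f)\Delta_{m-1}=q(z).$$

Part i follows from $\det(\lambda I-G_{SOR}(\omega))=\det((\lambda+w)I-\lambda E-wV)$.

At $z=1/\omega$ we obtain $\det A=q(1/\omega)$. Deleting row and column $K+1$ of $A$ leaves a block diagonal Z-matrix. It has positive leading minors and determinant $\Delta_{m-1}(1/\omega)$. So if $\varepsilon>0$, all leading minors of $A$ are positive when index $K+1$ is placed last. Then $A$ is an M-matrix with $(A^{-1})_{K+1,K+1}=1/\varepsilon$, and Lemma 3.4 gives part ii.

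If all $v_j=1$, then $f=z^{K+1}$. The bound on $\varepsilon$ follows from $\Delta_{m-1}(1/\omega)\ge\omega^{1-m}$. With $\nu=\lambda/w$, the characteristic equation becomes

$$\nu^{K+1}(1+\nu+\dots+\nu^{m-1})+(1+\nu)^K=0.$$

Multiply by $\nu-1$. A root of modulus $R>1$ then satisfies $R^{K+1}(R^m-1)\le(1+R)^{K+1}$, whence $R^m<2^{K+2}$. ∎

**Lemma 3.6.** Let $k\ge1$, $J=1000k$ and $0<\beta\le2/3$. For $0\le j\le k+J$, the coefficients of $z^j,\dots,z^{k+J}$ in $(z-\beta)^k(1+z)^J$ have a positive sum.

*Proof.* Reverse the polynomial, and write $\pi(z)=(1-\beta z)^k(1+z)^J=\sum e_jz^j$. We must show that $e_0+\dots+e_j>0$. Logarithmic differentiation gives

$$(j+1)e_{j+1}=[J-k\beta-(1-\beta)j]\,e_j-\beta(J+k-j+1)\,e_{j-1},\qquad e_{-1}=0,\quad e_0=1.$$

Suppose that $j\le0.55J$, $e_j>0$ and $e_{j-1}\le\frac43e_j$. Then

$$(j+1)\Big(\frac{e_{j+1}}{e_j}-\frac34\Big)\ge\Big(1-\frac{4\beta}3\Big)\Big(J-\frac{7j}4\Big)-\frac{7\beta k}3-\frac{4\beta}3-\frac34\ge\frac J{240}-4k>0.$$

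By induction, $e_j>0$ for all $j\le0.55J$. For the remaining coefficients, Hoeffding's binomial bound gives

$$\sum_{j>0.55J}|e_j|\le2^k\sum_{i>0.54J}\binom Ji\le2^{k+J}e^{-3.2k}<3^{-k}2^J\le\pi(1).$$

So the later partial sums are positive too. ∎

The first theorem shows where Young's law remains a bound.

**Theorem 3.1.** Let $A$ be an irreducible M-matrix with $n\ge2$, and let $\omega>0$. Define $r_Y\in(0,1)$ by $Y(r_Y)^2=1-g$, and put $\delta=\frac12\sqrt{\ln(1/g)}$. Then

(i) $\rho(G_{SOR}(\omega))\ge r_Y$, if $\theta\le1/2$, and in particular if $A$ is symmetric;

(ii) $\rho(G_{SOR}(\omega))\ge r_Y$, if $\theta>1/2$ and $|1/\omega-\theta|\ge\delta$;

(iii) $\rho(G_{SOR}(\omega))>1$, if $\theta>1/2$ and $1/\omega\le\theta-\delta$.

*Proof.* Write $r=r_Y$, so that $g=4r/(1+r)^2>r$.

Let $\theta\le1/2$. If $\omega\ge1+r$, apply Lemma 3.1(i). If $\omega<1+r$, then

$$g^{1-\theta}r^\theta\ge\sqrt{gr}=\frac{2r}{1+r}\ge1-\frac{1-r}\omega,$$

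and (11) proves (i).

Let $\theta>1/2$, and put $\lambda_0=(\omega-1)\theta/(1-\theta)$. Suppose first that $\lambda_0\le r$, that is, $\omega\theta\le\theta+(1-\theta)r$. Bernoulli's inequality with exponent $2(1-\theta)<1$ gives

$$g^{1-\theta}r^\theta=r\Big(\frac{1+r}2\Big)^{-2(1-\theta)}\ge\frac r{\theta+(1-\theta)r}\ge1-\frac{1-r}\omega,$$

and (11) applies with $\lambda=r$.

Suppose next that $\lambda_0>r$, so that $\omega>1$. Direct substitution gives

$$1-\frac{1-\lambda_0}\omega=\lambda_0^\theta\,e^{-\mathcal H},\qquad \mathcal H=\theta\ln\frac{\theta}{1/\omega}+(1-\theta)\ln\frac{1-\theta}{1-1/\omega}.$$

By Pinsker's inequality, $\mathcal H\ge2(\theta-1/\omega)^2\ge2\delta^2\ge(1-\theta)\ln(1/g)$. Hence (11) gives $\rho(G_{SOR}(\omega))\ge\lambda_0$, which completes (ii). In case (iii), $\omega\theta>1$, so $\lambda_0>1$. ∎

The main theorem shows what replaces Young's law when $\omega$ is unrestricted.

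**Theorem 3.2.** There is an absolute constant $c>0$ such that the following hold for all $n\ge2$ and $0<r<1$.

(i) If $A$ is an irreducible M-matrix of order $n$ and $\rho(G_{SOR}(\omega))\le r$ for some $\omega>0$, then

$$1-g\ge Y(r)^{2n}.$$

(ii) There are an irreducible M-matrix of order $n$, with at most three nonzero entries per row, and a factor $\omega\in(1,2)$ such that

$$\rho(G_{SOR}(\omega))\le r\qquad\text{and}\qquad1-g\le Y(r)^{cn}.$$

*Proof of (i).* Put $t=n\ln(1/Y(r))$, so that $t\ge2nr$. Lemma 3.1(i) gives $\omega\le1+r$, and therefore

$$\det A=\omega^{-n}\det(I-G_{SOR}(\omega))\ge Y(r)^n=e^{-t}.$$

Let $\mu=\varphi(1)<1$. For $s>\mu$, the derivative of $\det(sI-L-U)$ is a sum of $n$ principal minors of an M-matrix. By Hadamard's inequality for M-matrices, each is at most $s^{n-1}$. Integration over $[\mu,1]$ gives the known bound $\det A\le1-\mu^n$. Since $\mu\ge g^{1-\theta}$ by Lemma 3.3,

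$$g^{\,n(1-\theta)}\le1-e^{-t}.\tag{12}$$

We claim that $1-\theta\le3r/g$. This is clear if $g\le3r$. Otherwise $\lambda=g/2$ exceeds $r$, so the hypothesis of (11) fails at $\lambda$:

$$2^{1-\theta}\lambda<1-\frac{1-\lambda}{\omega}\le\lambda+r.$$

This gives $(1-\theta)\ln2<2r/g$, and the claim follows.

Combining the claim with (12),

$$-\ln(1-e^{-t})\le\frac{3t}2\cdot\frac{\ln(1/g)}g.$$

The right side decreases in $g$, and the power series of the logarithm gives $-\ln(1-e^{-2t})\le-e^{-t}\ln(1-e^{-t})$. If $g>1-e^{-2t}$, it would follow that

$$1\le\frac{3t}{2(e^t-e^{-t})}\le\frac34,$$

which is false. Hence $1-g\ge e^{-2t}=Y(r)^{2n}$.

*Proof of (ii).* For bounded $n$, take a tridiagonal Stieltjes matrix with $1-g=Y(r)^2$, apply Lemma 3.1(ii), and decrease $c$ if necessary. We may therefore assume that $n$ is large.

*Case $r\le7/8$.* In (7), take $w=r/2$, all $v_j=1$, $K=\lfloor n/2\rfloor-1$ and $m=n-K\ge K+2$. Lemma 3.5 gives $\rho(G_{SOR}(\omega))<r$. Since $w^{m-1}\omega^K\le1$, it also gives

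$$1-g\le\omega^{-K}.\tag{13}$$

In this range $\ln(1+r/2)\ge r/3$ and $\ln(1/Y(r))\le3.1r$. Hence $1-g\le Y(r)^{K/10}$.

*Case $r>7/8$.* Take $\omega=3/2$. The weights $v_j$ will be chosen so that $r$ is an eigenvalue of high multiplicity.

The map $z=\lambda/(\lambda+\frac12)$ sends the set $|\lambda|\ge3/4$ into the disc

$$\mathcal D=\{z:|1-z|\le\tfrac23|z|\},$$

which has diameter $[3/5,3]$. It sends $r$ to $\beta=2r/(2r+1)\in(7/11,2/3)$. The distance from $\beta$ to $\partial\mathcal D$ exceeds $1/28$.

For an integer $k\ge1$, put $K=1002k+1$ and

$$f_0(z)=z^{k+2}\Big(\frac{1+z}2\Big)^{1000k}\Big(\frac{z-\beta}{1-\beta}\Big)^k.$$

On $\partial\mathcal D$ we have $|f_0|\ge c_1^k$, with an absolute constant $c_1>0$. Since $f_0(1)=1$,

$$\frac{z-f_0(z)}{1-z}=\sum_{j=1}^K\tau_jz^j,$$

where $\tau_j$ is the sum of the coefficients of $f_0$ of degree greater than $j$. All $\tau_j$ are positive by Lemma 3.6, and $\tau_j=1$ for $j\le k+1$.

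With $\sigma=(1-z)/z$, put

$$H(z)=\frac{(1-z)^{m-1}}{z\Delta_{m-1}(z)}=\frac{\sigma^{m-1}(1-\sigma)}{z(1-\sigma^m)}.$$

On $\mathcal D$ we have $|\sigma|\le2/3$. So $\Delta_{m-1}$ has no zero there, and $|H|\le13(2/3)^m$.

Let $Q$ be the Taylor polynomial of $H$ at $\beta$ of degree less than $k$. By Cauchy's estimates, its real monomial coefficients and its values on $\mathcal D$ have modulus at most $13(2/3)^m112^k$. Hence there is an absolute constant $C_1$ such that, for $m\ge C_1k$, the coefficients of $Q$ have modulus less than 1 and

$$|z(1-z)(H-Q)|\le\tfrac12c_1^k\quad\text{on }\mathcal D.\tag{14}$$

Define the weights by

$$\sum_jv_jz^j=\sum_j\tau_jz^j+zQ(z).$$

They are positive, because $zQ$ has degree at most $k$. In Lemma 3.5 we now have $f=f_0-z(1-z)Q$, and so

$$\frac q{\Delta_{m-1}}=f_0\,(1+\chi),\qquad\chi=\frac{z(1-z)(H-Q)}{f_0}.$$

The only zero of $f_0$ in $\mathcal D$ is $\beta$, of order $k$, and $H-Q$ vanishes there to at least that order. Thus $\chi$ is analytic on $\mathcal D$. By (14) and the maximum principle, $|\chi|\le1/2$ on $\mathcal D$.

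It follows that $r$ is the only eigenvalue of $G_{SOR}(3/2)$ of modulus at least $3/4$. Hence $\rho(G_{SOR}(3/2))=r$.

At $z=2/3$ we have $(z-\beta)/(1-\beta)=\frac23(1-r)$. Therefore

$$0<\varepsilon\le\tfrac32f_0(\tfrac23)\le\big(\tfrac49(1-r)\big)^k\le Y(r)^k.$$

By Lemma 3.5(ii), $A$ is an M-matrix and $1-g\le Y(r)^k$. Finally, take $k=\lfloor n/(C_1+1003)\rfloor$ and $m=n-K$. ∎

The next theorem shows that the preconditioner (4) can create this effect from a symmetric matrix.

**Theorem 3.3.** Let $3/2<\omega<2$ and $\omega-1<r<1$. There is $c=c(\omega,r)>0$ with the following property. For every large $n$ there is an irreducible Stieltjes matrix $A$ of order $n$, with unit diagonal and $\|S\|_2<2/3$, such that

(i) $\rho(G_2(\omega))<r$;

(ii) $\rho(G_{SOR}(\omega'))\ge1-e^{-cn}$ for every $\omega'>0$ and every symmetric reordering of $A$;

(iii) $\rho(G_i(\omega'))\ge1-e^{-cn}$ for $0<\omega'\le1$ and $i=1,2$.

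The graph of $A$ can be taken to be a tree. Alternatively, $A$ can be a five-point matrix on an $N\times N$ grid in natural ordering, with $e^{-cN}$ in place of $e^{-cn}$.

*Proof.* Start from the matrix (9), with $w=\omega-1$. The nonzero entries of $S$ are less than $2/3$ and lie on the superdiagonal, so $\|S\|_2<2/3$. Indices outside the path contribute only the eigenvalue $-w$ to $G_2(\omega)$.

Label the path $1,\dots,\ell$. A positive diagonal similarity commutes with (4) and (5) and preserves the diagonal of the inverse. After such a similarity, row $j$ of $Ax$ is

$$x_j-(1-u_j)x_{j-1}-u_jx_{j+1},\qquad x_0=x_{\ell+1}=0.$$

This block is irreducibly diagonally dominant, so $A$ is an M-matrix.

For $j\le k$, preconditioning adds $u_j$ times row $j+1$ to row $j$. By (8), $u_ju_{j+1}=w(1-u_j)$, so the new diagonal entry is $\omega(1-u_j)$. Hence row $j$ of $\hat Ax$ is

$$x_j-\frac1\omega x_{j-1}-\frac w\omega x_{j^+},\qquad j^+=\begin{cases}j+2,&j\le k,\\ j+1,&j>k.\end{cases}\tag{15}$$

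*The spectrum of $G_2(\omega)$.* Let $x$ be an eigenvector for $\lambda=w\nu$, with $R=|\nu|>1$. Put $d_j=x_j-x_{j-1}$ for $1\le j\le\ell+1$. The eigenvalue equation becomes

$$\nu d_j=d_{j+1}+d_{j+2}\quad(j\le k),\qquad\nu d_j=d_{j+1}\quad(k<j\le\ell),\qquad\sum_{j=1}^{\ell+1}d_j=0.$$

If $d_{k+1}=0$, then $x=0$. So we may take $d_{k+1}=1$. Then $d_{k+1+i}=\nu^i$ for $0\le i\le m$, and by induction $|d_{k+1-i}|\le2^i$ for $1\le i\le k$. The zero sum gives

$$R^{m+1}-1\le(R+1)(2^{k+1}-2),$$

so $R^m<2^{k+2}$. Thus

$$\rho(G_2(\omega))<2^{(k+2)/m}\,w.\tag{16}$$

*The Gauss–Seidel radii.* Read (15) as a Markov chain absorbed at $0$ and $\ell+1$. Then $1/(\hat A^{-1})_{k+1,k+1}$ is the probability that the chain started at $k+1$ is absorbed before it returns.

Since $w>1/2$, the equation $w\gamma(1+\gamma)=1$ has a root $\gamma\in(0,1)$. The function $\gamma^j$ is harmonic for the chain at the states $1\le j\le k$. So from $k$ the chain reaches $0$ before $\{k+1,k+2\}$ with probability at most $\gamma^k$.

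The function $w^{-j}$ is harmonic at the states $j>k$. So from $k+2$ the chain reaches $\ell+1$ before $k+1$ with probability at most $w^{m-1}$.

Since $A^{-1}=\hat A^{-1}\bar D^{-1}(I+S)\ge\hat A^{-1}$, we obtain

$$\frac1{(A^{-1})_{k+1,k+1}}\le\frac1{(\hat A^{-1})_{k+1,k+1}}\le\varepsilon_0:=\gamma^k+w^{m-1}.\tag{17}$$

*Choice of parameters.* Fix $\eta\in(0,1/2)$ with $2^\eta w<r$, and let $k=\lfloor\eta m\rfloor-2$.

For the tree, take $m=\lfloor n/3\rfloor$, $i_1=2$ and $i_{j+1}=i_j+2$ for $j>k$. For the grid, take $m=N$, $i_1=2$ and $i_{j+1}=i_j+N$ for $j>k$. In the grid, the path runs along the first line and then up a column.

Complete the tree or the five-point pattern with sufficiently small negative symmetric entries. By continuity, the result is an irreducible Stieltjes matrix with $\|S\|_2<2/3$. It satisfies (16), and both reciprocals in (17) are at most $2\varepsilon_0$.

Now (16) gives (i). Lemma 3.4, applied to $\hat A$, and (10) give (iii). In every ordering, Lemma 3.4 gives $1-g\le2\varepsilon_0$. Theorem 3.1(i) then gives

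$$\rho(G_{SOR}(\omega'))\ge r_Y\ge1-2\sqrt{2\varepsilon_0}.$$

Since $\varepsilon_0$ is exponentially small in $m$, this proves (ii). ∎

In (15), every interior row has the same lower weight $1/\omega$. For elliptic equations the corresponding weight usually varies over the domain, and the outcome is reversed.

**Theorem 3.4.** Let $a_1,a_2$ be positive $C^1$ functions on the closed unit square. Let $A$ be the five-point Dirichlet matrix of $-\mathcal L$, where

$$\mathcal L\psi=\partial_1(a_1\partial_1\psi)+\partial_2(a_2\partial_2\psi).$$

Take mesh width $h$, coefficients at edge midpoints, natural ordering along the first coordinate, and rows scaled to unit diagonal. There are constants $c,C>0$, depending on $a_1$ and $a_2$, such that for all small $h$ and $i=1,2$:

(i) $\rho(G_{SOR}(\omega_b))\le1-ch$ at Young's optimum factor $\omega_b$;

(ii) $\rho(G_i(\omega_b))>1$;

(iii) $\rho(G_i(\omega))\ge1-Ch^2$ for every $\omega>0$, if $a_1/a_2$ is not constant.

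*Proof.* The matrix $A$ is diagonally similar to a consistently ordered Stieltjes matrix, and its Jacobi radius is $1-\Theta(h^2)$. Lemma 3.1(ii) gives the classical statement (i), and shows that $\omega_b\to2$.

Put $\alpha=a_1/(2a_1+2a_2)\in(0,1/2)$. On a compact subset of the open square, and for small $h$, preconditioning adds $\alpha+O(h)$ times the eastern row to each row. The diagonal of $\bar A$ is then $1-\alpha^2+O(h)$. The row sum of $\bar L$ comes from the west, south and south-east neighbours, and equals $\frac12+\alpha(\frac12-\alpha)+O(h)$.

Hence, for a smooth function $\zeta$ and uniformly in $\omega\ge1$,

$$\bar A\zeta=-h^2\kappa\,\mathcal L\zeta+o(h^2),\qquad M_i\zeta=b_i\,(\omega^{-1}-\theta_i)\,\zeta+O(h).\tag{18}$$

Here $\kappa=(1+\alpha)/(2a_1+2a_2)$, $b_1=1$, $b_2=1-\alpha^2>3/4$, and

$$\theta_1=\frac12+\alpha\Big(\frac12-\alpha\Big),\qquad\theta_2=\frac{1+2\alpha}{2+2\alpha}.\tag{19}$$

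Fix $\delta>0$ and a closed disc $\Omega$ in the open square, with centre $\xi_0$ and radius $\varrho$. Take the barrier

$$\zeta(\xi)=e^{-\Lambda|\xi-\xi_0|^2}-e^{-\Lambda\varrho^2}.$$

For large $\Lambda$, $\mathcal L\zeta>0$ on $\partial\Omega$. Since $\zeta>0$ inside $\Omega$, compactness gives $C_0>0$ with $\kappa\mathcal L\zeta+C_0\zeta>0$ on $\Omega$. Put $C=4C_0/(3\delta)$.

Suppose that $\pm(\omega^{-1}-\theta_i)\ge\delta$ on $\Omega$, and take $\lambda=1\mp Ch^2$. By (18), at every grid point of $\Omega$,

$$T(\lambda)\zeta=\bar A\zeta+(\lambda-1)M_i\zeta\le-h^2\big(\kappa\mathcal L\zeta+C_0\zeta+o(1)\big)<0.$$

Now $T(\lambda)$ is a Z-matrix, and $\zeta\le0$ outside the interior of $\Omega$. So the principal submatrix on the interior grid points of $\Omega$ maps a positive vector to a negative one. Therefore $T(\lambda)$ is not an M-matrix, and Lemma 3.2 gives

$$\rho(G_i(\omega))\ge1\mp Ch^2.\tag{20}$$

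The threshold on $h$ does not depend on $\omega\ge1$.

Since $\theta_i>1/2$ and $\omega_b\to2$, the lower sign applies at $\omega_b$ on any fixed disc. This proves (ii).

If $a_1/a_2$ is not constant, the range of $\alpha$ contains an interval, so $\theta_i$ is not constant. Choose two discs, and numbers $\tau$ and $\delta>0$, with $\theta_i\le\tau-\delta$ on the first disc and $\theta_i\ge\tau+\delta$ on the second. Apply (20) on the first disc if $\omega^{-1}\ge\tau$, and on the second otherwise. This proves (iii) for $\omega\ge1$, and (10) covers $\omega<1$. ∎

Two consequences of the constructions follow.

**Corollary 3.1.** For each $\omega\in(1,2)$ there is a sequence of irreducible M-matrices with

$$g\to1,\qquad\rho(G_{SOR}(\omega))\to\omega-1,\qquad\theta\to1/\omega.$$

Thus Kahan's bound cannot be improved by assuming that Gauss–Seidel is slow, and the threshold $1/2$ in Theorem 3.1(i) is sharp.

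*Proof.* Use Lemma 3.5 with all $v_j=1$, $K\to\infty$ and $m/K\to\infty$. Together with Lemma 3.1(i), this gives the first two limits. Eventually $\rho(G_{SOR}(\omega))<r_Y$, so Theorem 3.1 forces $|\theta-1/\omega|<\delta\to0$. ∎

**Corollary 3.2.** For the matrices of Theorem 3.3 and any $s\in(r,1)$,

$$\|G_2(\omega)^j\|_2\le\Big(\frac{48}{s-r}\Big)^ns^j\qquad(j\ge0).$$

So $O(n+\ln(1/\epsilon))$ sweeps reduce every initial error by the factor $\epsilon$.

*Proof.* Entrywise, $|M_2|\le|\bar A|\le(I+S)|A|$, so $\|M_2\|_2$ and $\|\bar A\|_2$ are less than 4. Also $\bar D\ge\frac12I$, so $\det M_2\ge4^{-n}$.

On the circle $|\lambda|=s$, the matrix $T=\bar A+(\lambda-1)M_2$ satisfies $\|T\|_2\le12$ and $|\det T|\ge((s-r)/4)^n$. The resolvent of $G_2(\omega)$ is $T^{-1}M_2$, and $\|T^{-1}\|_2\le\|T\|_2^{n-1}/|\det T|$. Cauchy's integral formula gives the claim. ∎

## 4. Numerical Examples

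The tables evaluate the bounds proved above, rounded upward. They are not results of eigenvalue computations.

**Example 4.1.** Take (7) with $\omega=1.25$ and all $v_j=1$. For $K=m=3$ the matrix is

$$\begin{pmatrix}1&0&0&-0.2&0&0\\-0.8&1&0&-0.2&0&0\\0&-0.8&1&-0.2&0&0\\0&0&-0.8&1&-0.2&0\\0&0&0&-0.8&1&-0.2\\0&0&0&0&-0.8&1\end{pmatrix}.$$

Table 1 takes $m=K+2$ and uses (13). Its last column bounds the gap $1-r_Y$ that Young's law would allow.

**Table 1.** Upper bounds for Example 4.1

| $n$ | $\rho(G_{SOR}(1.25))$ | $1-g$ | $1-r_Y$ |
|---|---|---|---|
| 52 | 0.5 | $3.8\times10^{-3}$ | $1.3\times10^{-1}$ |
| 102 | 0.5 | $1.5\times10^{-5}$ | $7.6\times10^{-3}$ |
| 202 | 0.5 | $2.1\times10^{-10}$ | $2.9\times10^{-5}$ |

**Example 4.2.** Take the symmetric matrix (9) with $\omega=1.8$, $m=8(k+2)$ and $n=k+2m$. Here $\gamma=(\sqrt6-1)/2$. Table 2 follows from (16), (17) and Theorem 3.1(i), applied to the path.

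**Table 2.** Upper bounds for Example 4.2

| $k$ | $n$ | $\rho(G_2(1.8))$ | $1-\rho(G_2(1))$ | $1-\min_{\omega'}\rho(G_{SOR}(\omega'))$ |
|---|---|---|---|---|
| 25 | 457 | 0.873 | $3.2\times10^{-4}$ | $3.6\times10^{-2}$ |
| 50 | 882 | 0.873 | $1.1\times10^{-7}$ | $6.4\times10^{-4}$ |
| 100 | 1732 | 0.873 | $1.1\times10^{-14}$ | $2.1\times10^{-7}$ |

Preconditioning alone and overrelaxation alone are both exponentially slow here. Their combination has a convergence factor bounded away from 1.

## 5. Conclusions

Young's square root is not the limit of overrelaxation for M-matrices. For matrices of order $n$, the extremal exponent in (3) lies between $cn$ and $2n$, uniformly in the convergence factor. A standard $I+S$ preconditioner can turn a Stieltjes matrix, which obeys Young's bound in every ordering, into a matrix on which overrelaxation gains exponentially. On five-point diffusion equations with smooth coefficients of nonconstant ratio, the same preconditioner loses a factor of order at least $1/h$ against optimum SOR. The comparison theorems for $\omega\le1$ therefore do not extend to optimum factors.

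The exponential gains occur for constructed matrices, and Theorem 3.1 confines them to an exponentially short interval of factors. They describe the limits of the method and are not a general-purpose solver. Three questions remain open: the sharp constant in Theorem 3.2, whether Theorem 3.3 has an analogue for $G_1$, and the optimum preconditioned rate when $a_1/a_2$ is constant.
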